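# PRIMAL RECOVERY FROM INEXACT DUAL SOLUTIONS: A THEORY FOR MOST RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Summary.** A dual algorithm ends with approximate multipliers, from which a primal solution has still to be extracted. This paper studies that step with no uniqueness, smoothness or curvature hypothesis. The objective and the $m$ dualized constraint functions are assumed bounded. The right-hand side ranges over a convex region, of which a prescribed fraction $p$ is set aside. A number $\lambda$ compares the range of the constraint functions with this region.

For the remaining right-hand sides, all $\delta$-optimal dual solutions are shown to assign nearly the same reduced cost to every point. The discrepancy is at most any chosen fraction $\gamma$ of the reduced cost, plus $O(m^2\lambda\delta/(\gamma p))$. No other feature of the program enters.

When the program is convex and the region is a cube, this leads to a method that converts any $\varepsilon$-optimal dual solution into an exactly feasible, $\varepsilon$-optimal primal solution. Outside a fraction $p$ of the right-hand sides it needs $O(m\log(m\lambda L/p))$ approximate minimizations of the Lagrangian, where $L$ is the number of binary digits of accuracy. Without a dual solution, methods that combine Lagrangian minimizers can need order $mL/\log(mL)$ of them at high accuracy. Exceptional right-hand sides cannot be avoided, even if the dual solution is exact.

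**CONTENTS**

1. Introduction
2. Fundamental results
3. Proof of the interchange theorem
4. Proof of the recovery theorem
5. Geometrical interpretation and examples
6. Additional results: lower bounds
7. Relations to previous results
8. Theoretical applications
9. Opportunities for further research

## 1. Introduction.

**1.1. Objective.** Geoffrion [6, § 7] asked when a near-optimal solution of the dual of a convex program yields a near-optimal solution of the program itself. Under compactness and continuity he proved that the limit points of the Lagrangian minimizers are optimal, provided that the constraint functions are constant on the set of minimizers belonging to the limiting multiplier. He called this *$g$-uniqueness*, and showed by example that the conclusion can fail without it. The hypothesis ordinarily fails in linear programs and in relaxations of integer programs. Where it holds, it supplies no rate. In § 9 of the same paper he asked how much harm is done by minimizing the Lagrangian inexactly.

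We give a quantitative treatment in which $g$-uniqueness is dropped, inexact minimization is allowed, and nothing is known about how the multipliers were obtained. The price is the exclusion of a small set of right-hand sides.

**1.2. The primal and dual programs.** Let $X$ be a nonempty set and let $f:X\to R$ and $g:X\to R^m$ be *bounded*. Fix $F>0$ with $\sup f-\inf f\le F$. The primal program is

$$(\mathrm P_y)\qquad \text{Minimize } f(x)\ \text{ over } x\in X\ \text{ subject to } g(x)\le y,$$

and its dual is

$$(\mathrm D_y)\qquad \text{Maximize } d(u)-u\cdot y\ \text{ over } u\ge0,\qquad d(u)=\inf_{x\in X}\,[f(x)+u\cdot g(x)].$$

Let $w(y)$ be the optimal value of $(\mathrm D_y)$, and put $Y=\operatorname{conv}g(X)+R^m_+$. The function $w$ is convex and nonincreasing, and $\inf f\le w\le\sup f$ on $Y$. For a convex program it agrees on the interior of $Y$ with the perturbation function of [6]. Convexity of $X$, $f$ and $g$ is not assumed unless stated.

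*Throughout, $y$ ranges over a convex body $Z\subseteq Y$, and $\Omega$ is a translate of $\lambda Z$, $\lambda\ge1$, that contains $Z$ and $g(X)$.*

**1.3. Preview and summary of results.** Section 2 states two theorems. Theorem 1, the *interchange theorem*, says that outside a fraction $p$ of $Z$ all $\delta$-optimal multipliers have nearly the same reduced costs. In particular, a Lagrangian minimizer for an approximate multiplier comes within $O(m^2\lambda\delta/p)$ of minimizing the Lagrangian for an exact one.

Theorem 2, the *recovery theorem*, takes $Z$ to be a cube and counts approximate minimizations of the Lagrangian. Outside a fraction $p$ of $Z$, a procedure started from any multiplier with error $\delta$ reaches accuracy $\varepsilon\le F$ after

$$O\big(m\log(2+\delta/\varepsilon)+m\log(m\lambda L/p)\big),\qquad L=\log_2(4F/\varepsilon),$$

of them. Its output is a feasible point if the program is convex, and a feasible mixture of points in general. The digits already present in the dual solution thus enter the count only through the logarithm of their number.

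Sections 3 and 4 contain the proofs. Section 5 shows that the factors $m^2/p$ and $1/\gamma$ in Theorem 1 are each of the right order.

Section 6 proves Theorem 3, for $m\ge3$ and $\varepsilon\le p\le m^{-20}$. It shows that the two terms of the count cannot be improved by more than logarithmic factors. Sections 7 to 9 discuss earlier work, three consequences of Theorem 1, and what remains open.

**1.4. Notation.** A convex body is a compact convex set with nonempty interior. The *relative volume* of $E\subseteq Z$ is $\operatorname{vol}E/\operatorname{vol}Z$. The positive and negative parts of a vector are $u^+$ and $u^-$, and $e_i$ is a unit vector. Cubes have edges parallel to the axes. Constants implied by $O(\cdot)$ are absolute.

## 2. Fundamental results.

**2.1. Definitions.**

DEFINITION 1. The *reduced cost* of $x\in X$ at $u\ge0$ is
$$r_u(x)=f(x)+u\cdot g(x)-d(u)\ \ge 0 .$$

It is convenient to admit multipliers of either sign. Let $W=\Omega\cap Y$, a convex set containing $Z$ and $g(X)$, and put
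$$d(u)=\inf_{z\in W}\,[w(z)+u\cdot z],\qquad u\in R^m. \tag{1}$$
For $u\ge0$ this agrees with the earlier definition, because $w(z)\ge d(u)-u\cdot z$ and $w(g(x))\le f(x)$. The function $d$ is concave and Lipschitz.

DEFINITION 2. The *gap* of $u\in R^m$ at $z\in W$ is
$$G_u(z)=w(z)+u\cdot z-d(u)\ \ge0 .$$
We write $U_\delta(y)=\{u\in R^m:G_u(y)\le\delta\}$.

The $\delta$-optimal solutions of $(\mathrm D_y)$ are the nonnegative members of $U_\delta(y)$. The gap is convex in each argument, and $G_u(g(x))\le r_u(x)$ for $u\ge0$. At an interior point $y$ of $Z$ the function $w$ has a subgradient $-u^*$, and then $G_{u^*}(y)=0$.

DEFINITION 3. A *mixture* is a finite set of points $x_k\in X$ with weights $\pi_k\ge0$ of sum one. It is an *$\varepsilon$-solution* of $(\mathrm P_y)$ if
$$\sum\pi_kg(x_k)\le y,\qquad \sum\pi_kf(x_k)\le w(y)+\varepsilon .$$

If $X$, $f$ and $g$ are convex, the point $\sum\pi_kx_k$ is then feasible and $\varepsilon$-optimal in $(\mathrm P_y)$.

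DEFINITION 4. A *call with tolerance* $\eta$ takes a vector $u\ge0$ and returns some $x\in X$ with $r_u(x)\le\eta$, together with $f(x)$ and $g(x)$. A *procedure* is given $y$, $\varepsilon$, $\Omega$ and a starting multiplier $u^0\ge0$. It obtains all further information about the program from calls, and its output is a mixture of the points returned.

Only calls will be counted, and not the arithmetic between them.

**2.2. Interchange of multipliers.**

THEOREM 1 (Interchange). *Let $\delta>0$, $0<\gamma\le1$ and $0<p<1$, and put*
$$K=2^{17}\,\frac{m^2\lambda}{\gamma p}.$$
*There is a set $E\subseteq Z$ of relative volume at most $p$ with the following property. If $y\in Z\setminus E$, and $u$ and $u'$ are any two $\delta$-optimal solutions of $(\mathrm D_y)$, then*
$$|r_{u'}(x)-r_u(x)|\le\gamma\,r_u(x)+K\delta\qquad\text{for all }x\in X. \tag{2}$$

The constant $K$ involves no bound on $f$ or on the multipliers, and no condition number. For a linear program it is independent of the number of columns and of the subdeterminants of the data. The multipliers $u$ and $u'$ may be chosen with full knowledge of $y$.

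**2.3. Recovery.**

THEOREM 2 (Recovery). *Let $Z$ and $\Omega$ be cubes. There is a deterministic procedure, making calls with tolerance $\varepsilon/4$, such that:*

(a) *Whenever it stops, it delivers an $\varepsilon$-solution of $(\mathrm P_y)$ composed of at most $m+1$ points, and an $\varepsilon$-optimal solution of $(\mathrm D_y)$.*

(b) *For each $p\in(0,1)$ there is a set $E\subseteq Z$ of relative volume at most $p$ such that, for all $y\in Z\setminus E$, all $\varepsilon\in(0,F]$ and all $u^0\ge0$, it stops after*
$$O\Big(m\log\Big(2+\frac{G_{u^0}(y)}{\varepsilon}\Big)+m\log\frac{m\lambda L}{p}\Big) \tag{3}$$
*calls, where $L=\log_2(4F/\varepsilon)$.*

One exceptional set serves for every accuracy, every starting multiplier and every admissible way of answering the calls. The procedure is not told $p$, $F$ or the error of $u^0$.

## 3. Proof of the interchange theorem.

The argument uses only that $w$ is bounded and convex on a convex set $W$ with $Z\subseteq W\subseteq\Omega$, and that $d$ is given by (1). It takes three lemmas.

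Suppose that a price vector selects the cheapest item from a list. The first lemma bounds the average number of items that can be selected, by a clear margin, by prices nearly optimal for the same right-hand side.

LEMMA 1. *Let $s>0$, and let $c_i(u)=c_i(0)+u\cdot z_i$, $i=1,2,\dots$, be affine functions with $z_i\in\Omega$. Let $C_i$ be the set of $y\in\operatorname{int}Z$ for which some $u\in R^m$ satisfies*
$$s\,\inf_{j\ne i}\,[c_j(u)-c_i(u)]>G_u(y). \tag{4}$$
*Then $\sum_i\operatorname{vol}C_i\le(1+s\lambda)^m\operatorname{vol}Z$.*

*Proof.* The sets $C_i$ are open. Let $y\in C_i$ and $y'\in C_j$, where $i\ne j$, and let $u$ and $u'$ be corresponding vectors in (4). Since gaps are nonnegative,
$$(u-u')\cdot(y'-y)=G_u(y')-G_u(y)-G_{u'}(y')+G_{u'}(y)\ge-G_u(y)-G_{u'}(y').$$
By (4),
$$s(u-u')\cdot(z_j-z_i)=s[c_j(u)-c_i(u)]+s[c_i(u')-c_j(u')]>G_u(y)+G_{u'}(y').$$
Adding, we find $y'+sz_j\ne y+sz_i$. The translates $C_i+sz_i$ are therefore disjoint. They lie in $Z+s\Omega$, which is a translate of $(1+s\lambda)Z$. ∎

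We apply this to a random list. Fix $\Lambda>0$, and let $\nu_u$ be the probability measure on $W$ with density proportional to $\exp(-G_u(z)/\Lambda)$. Let $\mathrm{TV}(u,u')=\sup_A|\nu_u(A)-\nu_{u'}(A)|$.

Take $z_1,z_2,\dots$ independent and uniform on $W$. Independently, let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Put
$$c_i(u)=w(z_i)+u\cdot z_i+\Lambda\ln\tau_i . \tag{5}$$
Almost surely $c_i(u)\to\infty$ as $i\to\infty$, for every $u$. Let $i(u)$ be the first minimizing index, and let $\mu(u)$ be its lead, the difference between the two smallest values. The next lemma is a known sampling device [15], [17].

LEMMA 2. *For fixed $u$ and $u'$, the lead $\mu(u)$ is exponentially distributed with mean $\Lambda$, and*
$$\Pr[i(u)\ne i(u')]\ge\mathrm{TV}(u,u').$$

*Proof.* Write $c_i(u)=d(u)+\Lambda\ln\tau_i'$, where $\tau_i'=\tau_i\exp(G_u(z_i)/\Lambda)$. By the marking and mapping theorems for Poisson processes [11], the pairs $(\tau_i',z_i)$ form a Poisson process whose intensity is a constant multiple of $d\tau\otimes\nu_u$.

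The earliest pair therefore has second component distributed as $\nu_u$, and the ratio of the first two times is uniform on $(0,1)$. The second fact gives the law of $\mu(u)$. By the first, $z_{i(u)}$ and $z_{i(u')}$ have laws $\nu_u$ and $\nu_{u'}$, so they differ with probability at least $\mathrm{TV}(u,u')$. ∎

The third lemma passes from closeness of the measures to an estimate at every point.

LEMMA 3. *If $0<\gamma\le1$ and $\mathrm{TV}(u,u')\le\gamma/32$, then for all $y,z\in W$,*
$$|(u'-u)\cdot(z-y)|\le\gamma\,[G_u(z)+G_u(y)+4m\Lambda].$$

*Proof.* The density of $\nu_{u'}$ with respect to $\nu_u$ is $e^{-h}$, where $h(z)=(u'-u)\cdot z/\Lambda+\text{const}$. By hypothesis $\int|1-e^{-h}|\,d\nu_u\le\gamma/16$. Where $|h|>\gamma/2$ the integrand is at least $\gamma/4$. Hence $A=\{a\in W:|h(a)|\le\gamma/2\}$ has $\nu_u(A)\ge3/4$.

Given $z\in W$, put
$$\theta=\frac1{2m+G_u(z)/\Lambda}\le\frac12,\qquad A'=(1-\theta)A+\theta z\subseteq W .$$
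Convexity and nonnegativity give $G_u((1-\theta)a+\theta z)\le G_u(a)+\theta G_u(z)$. Changing variables and using $1-\theta\ge e^{-2\theta}$, we obtain
$$\nu_u(A')\ge(1-\theta)^m e^{-\theta G_u(z)/\Lambda}\,\nu_u(A)\ge\frac3{4e}>\frac14 .$$
So $A'$ meets $A$: there are $a,a'\in A$ with $a'=(1-\theta)a+\theta z$. As $h$ is affine, $\theta|h(z)|\le\gamma$, that is,
$$\Lambda|h(z)|\le\gamma\,[2m\Lambda+G_u(z)].$$
The same holds at $y$, and $(u'-u)\cdot(z-y)=\Lambda[h(z)-h(y)]$. ∎

*Proof of Theorem 1.* We prove somewhat more: outside a set $E$ of relative volume at most $p$,
$$|(u'-u)\cdot(z-y)|\le\gamma\,G_u(z)+(K-1)\delta\qquad\text{for all }u,u'\in U_\delta(y),\ z\in W. \tag{6}$$
Take
$$s=\frac{\gamma p}{128\,m\lambda},\qquad \Lambda=\frac{128\,\delta}{\gamma s}=\frac{2^{14}m\lambda\delta}{\gamma^2p}.$$
Form the sets $C_i$ of Lemma 1 from the list (5), and let $N(y)$ be the number of them that contain $y$. Both sides of (4) are continuous in $u$, so rational $u$ suffice there. Thus $N$ is jointly measurable in $y$ and the list. Put $n(y)=\mathbb E\,N(y)-1$.

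Let $y\in\operatorname{int}Z$, and take $u^*$ with $G_{u^*}(y)=0$. Almost surely $\mu(u^*)>0$, and then $y\in C_{i(u^*)}$. Hence $N(y)\ge1$ almost surely, and $n(y)\ge0$. By Lemma 1 and Fubini's theorem, the average of $n$ over $Z$ is at most $(1+s\lambda)^m-1\le2sm\lambda$. Markov's inequality shows that
$$E=\partial Z\cup\{y\in\operatorname{int}Z:n(y)\ge\gamma/64\}$$
has relative volume at most $128sm\lambda/\gamma=p$.

Let $y\in Z\setminus E$ and $u,u'\in U_\delta(y)$. If $i(u)\ne i(u')$ and both leads exceed $\delta/s$, then $N(y)\ge2$. Lemma 2 therefore gives
$$\frac\gamma{64}>n(y)\ge\mathrm{TV}(u,u')-\frac{2\delta}{s\Lambda}=\mathrm{TV}(u,u')-\frac\gamma{64}.$$
So Lemma 3 applies. It bounds the left side of (6) by $\gamma G_u(z)+\gamma\delta+4\gamma m\Lambda$. Since $4\gamma m\Lambda=K\delta/2$, this proves (6).

Finally, for nonnegative $u$ and $u'$,
$$r_{u'}(x)-r_u(x)=(u'-u)\cdot(g(x)-y)+G_{u'}(y)-G_u(y).$$
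Apply (6) with $z=g(x)$ and use $G_u(g(x))\le r_u(x)$. This yields (2). ∎

## 4. Proof of the recovery theorem.

The set of near-optimal multipliers can be extremely thin in unknown directions. Inequality (6) allows us to enclose it, after only $m$ line searches, in a simplex of comparable volume. A cutting-plane method then finishes quickly.

**4.1. Cuts.** Let $\sigma$ be the side of $Z$, so that $\Omega$ has side $\lambda\sigma$, and let $b$ be the upper corner of $\Omega$. Fix $y\in Z$ and put
$$\phi(u)=d(u)-u\cdot y=w(y)-G_u(y),\qquad u\in R^m .$$
This concave function is $\lambda\sigma$-Lipschitz in the norm $\|\cdot\|_1$.

To *probe* a point $u\in R^m$, make a call at $u^+$, obtaining $x$. Put $z_i=g_i(x)$ if $u_i\ge0$, and $z_i=b_i$ otherwise. Then $z\in W$, $z\ge g(x)$ and $w(z)\le f(x)$. The resulting *cut* is the affine function $\ell(u')=f(x)+u'\cdot(z-y)$, and the *reading* is the number $\ell(u)$. We have
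$$\ell(u')\ge\phi(u')+G_{u'}(z)\quad\text{for all }u', \tag{7}$$
$$\ell(u)\le\min\{\phi(u),\phi(u^+)\}+\varepsilon/4. \tag{8}$$
Here (7) restates $f(x)\ge w(z)$. For (8), note that $f(x)+u\cdot z\le d(u^+)-u^-\cdot b+\varepsilon/4$. Now use $d(u^+)-u^-\cdot b\le d(u)$, which follows from (1), and $b\ge y$.

At any stage let $\hat\phi$ be the minimum of the cuts so far, and let $h$ be the largest reading so far. Then $\hat\phi\ge\phi$ and $h\le w(y)+\varepsilon/4$. The *stopping test* is
$$\sup_{u\in R^m}\hat\phi(u)\le h+3\varepsilon/4. \tag{9}$$

A *run* of length $T$ on a convex body $R$ consists of $T$ steps of the following kind. Probe the centroid $u$ of the current body, which is initially $R$, and retain the part where $\ell\ge\ell(u)$.

LEMMA 4. *After such a run, every convex body $B\subseteq R$ with $\operatorname{vol}B>(1-1/e)^T\operatorname{vol}R$ contains a point at which $\hat\phi$ does not exceed one of the readings of that run.*

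*Proof.* This is immediate if a cut of the run is constant. Otherwise we use Grünbaum's theorem [9]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The final body is therefore too small to contain $B$. Some point of $B$ was discarded, and there a cut lies below its reading. ∎

**4.2. The procedure.**

*Step 0.* Probe $u^0$, and let $h_0$ be the reading. A later probe *passes* if its reading is at least $h_0-\varepsilon$, and *fails* otherwise. Put $t_0=\varepsilon/(2\lambda\sigma)$. By (7), (8) and the Lipschitz bound, every probe within $\ell_1$-distance $t_0$ of $u^0$ passes.

*Step 1.* For $j=1,\dots,m$ construct vectors $a_j$ and $q_j$ as follows. Choose $n_j$ with $\|n_j\|_1=1$, orthogonal to $q_1,\dots,q_{j-1}$. Probe $u^0+2^kt_0n_j$ for $k=0,1,2,4,8,\dots$ until a probe fails. Then bisect on $k$ to find an integer $k$ that passes while $k+1$ fails. Put $a_j=2^kt_0n_j$. Let $\ell_j$ be the cut obtained at $u^0+2a_j$, with gradient $z^j-y$, and put
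$$\beta_j=\ell_j(u^0)-h_0+\varepsilon,\qquad q_j=(z^j-y)/\beta_j,\qquad \xi_j(u)=q_j\cdot(u-u^0).$$
Lemma 5 shows that $\xi_1,\dots,\xi_m$ are coordinates on $R^m$.

*Step 2.* Start with $M=4m$. Make one run of length $\lceil3m\ln(8mM^2)\rceil$ on each of
$$R_1=\Big\{u:\ \xi_j\ge-M\text{ for all }j,\ \ \sum\xi_j\le3mM\Big\},\qquad R_2=R_1\cap\Big\{\sum\xi_j\ge2mM\Big\}.$$
If (9) holds, stop. Otherwise replace $M$ by $M^2$ and repeat.

The run on $R_1$ secures near-optimality, and the run on $R_2$ secures exact feasibility.

**4.3. Analysis.** Let $S$ be the convex hull of $u^0,u^0+a_1,\dots,u^0+a_m$.

LEMMA 5. *After Step 1, $\beta_j\ge G_{u^0}(z^j)+3\varepsilon/4$ and the $q_j$ are linearly independent. In the coordinates $\xi$, $\operatorname{vol}S\ge2^{-m}/m!$. Every $u$ with $\hat\phi(u)\ge w(y)$ has $\xi_j(u)>-1$ for all $j$.*

*Proof.* The bound on $\beta_j$ follows from (7) and $h_0\le\phi(u^0)+\varepsilon/4$. By construction,
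$$\ell_j(u)=h_0-\varepsilon+\beta_j\,[1+\xi_j(u)].$$
This gives the last assertion, because $w(y)>h_0-\varepsilon$. It also gives $q_j\cdot a_j<-1/2$, because the probe at $u^0+2a_j$ failed. Since $q_i\cdot a_j=0$ for $i<j$, the matrix $(q_i\cdot a_j)$ is triangular, and its determinant exceeds $2^{-m}$ in absolute value. ∎

LEMMA 6. *Let $y\in\operatorname{int}Z$ and $\delta\ge G_{u^0}(y)+2\varepsilon$. Suppose that (6) holds at $y$ with $\gamma=1$ and some $K\ge1$. Then (9) holds after any round of Step 2 with $M\ge2K\delta/\varepsilon$.*

*Proof.* If a probe at $u$ passes, then $\phi(u)\ge\phi(u^0)-5\varepsilon/4$, and so $u\in U_\delta(y)$. By convexity $S\subseteq U_\delta(y)$.

For $u\in U_\delta(y)$, apply (6) to the pair $u^0,u$ and the point $z^j$. With Lemma 5 this gives
$$|\xi_j(u)|\le\frac{G_{u^0}(z^j)+K\delta}{G_{u^0}(z^j)+3\varepsilon/4}\le M .$$
Thus $U_\delta(y)$ lies in $R_1$ and is disjoint from $R_2$.

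Put $\theta=1/M\le1/4$. For $\bar u\in R_1$ let $B(\bar u)=(1-\theta)\bar u+\theta S\subseteq R_1$. By concavity,
$$\hat\phi\ge(1-\theta)\hat\phi(\bar u)+\theta\,[w(y)-\delta]\qquad\text{on }B(\bar u). \tag{10}$$
In the coordinates $\xi$ we have $\operatorname{vol}R_1=(4mM)^m/m!$, and hence
$$\operatorname{vol}B(\bar u)\ge(8mM^2)^{-m}\operatorname{vol}R_1 .$$
Since $(1-1/e)^3<1/e$, both runs are long enough for Lemma 4 to apply to a body of this volume.

Let $H=\{u:\hat\phi(u)\ge w(y)\}$. This closed convex set contains a point $u^*$ of gap zero, at which $\sum\xi_j\le mM$. We claim that $H\subseteq R_1$.

If not, Lemma 5 and convexity give a point $\bar u\in H\cap R_1$ with $\sum\xi_j=3mM$. On $B(\bar u)$ we then have $\sum\xi_j\ge(3-4\theta)mM\ge2mM$, so $B(\bar u)\subseteq R_2$. By (10), $\hat\phi\ge w(y)-\delta/4$ on $B(\bar u)$. But every reading taken in $R_2$ is less than $w(y)-\delta+\varepsilon/4\le w(y)-7\delta/8$. This contradicts Lemma 4 and proves the claim.

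It follows that $\hat\phi$ attains its maximum over $R^m$ at some $\bar u\in R_1$. Lemma 4, applied to $R_1$, shows that the right side of (10) is at most $h$. Therefore
$$\hat\phi(\bar u)-h\le\frac\theta{1-\theta}\,[h-w(y)+\delta]\le\frac43\cdot\frac1M\cdot\frac98\,\delta\le\frac{3\varepsilon}4. \qquad ∎$$

*Proof of Theorem 2.* (a) Let $x_k$ and $z_k$ be the points produced by all the probes. By linear programming duality, $\sup\hat\phi$ is the value of the program
$$\text{Minimize }\sum\pi_kf(x_k)\quad\text{subject to}\quad\sum\pi_kz_k=y,\quad\sum\pi_k=1,\quad\pi\ge0 .$$
When (9) holds, this program is feasible and has value at most $h+3\varepsilon/4\le w(y)+\varepsilon$. Since $g(x_k)\le z_k$, a basic optimal solution is an $\varepsilon$-solution with at most $m+1$ points. If $u$ is the point whose reading is $h$, then (8) and (9) give $\phi(u^+)\ge\sup\hat\phi-\varepsilon\ge w(y)-\varepsilon$.

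(b) For each integer $i$ apply (6) with
$$\gamma=1,\qquad\delta_i=2^iF,\qquad p_i=\frac{p}{8(1+i^2)},\qquad K_i=\frac{2^{20}(1+i^2)m^2\lambda}{p}. \tag{11}$$
The exceptional sets have total relative volume at most $p/2$. Let $E$ be their union, together with the points of $Z$ within $\ell_\infty$-distance $\rho\sigma$ of $\partial Z$, where $\rho=p/(4m)$. The relative volume of $E$ is at most $p$.

Let $y\in Z\setminus E$, and let $\delta=\delta_i$ be the least of the levels that is at least $G_{u^0}(y)+2\varepsilon$. Then
$$2\le\delta/\varepsilon\le2\,[2+G_{u^0}(y)/\varepsilon],\qquad|i|\le L+\log_2(\delta/\varepsilon). \tag{12}$$

Consider Step 1. For $u\in U_\delta(y)$ the point $y'=y-\rho\sigma\operatorname{sign}(u)$ lies in $Z$, and
$$0\le G_u(y')\le\delta+F-\rho\sigma\|u\|_1 .$$
The point $u^0$ and all passing probes lie in $U_\delta(y)$. Hence an exponent $k$ can pass only if
$$k\le\bar k=\log_2\frac{4\lambda(\delta+F)}{\rho\varepsilon}.$$
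Step 1 therefore makes $O(m\log(2+\bar k))$ calls.

By Lemma 6, Step 2 ends with $M\le\max\{4m,(2K_i\delta/\varepsilon)^2\}$. A round costs $O(m\log M)$ calls, and $\log M$ doubles from one round to the next. Step 2 therefore makes $O(m\log(mK_i\delta/\varepsilon))$ calls. By (11) and (12), both counts are within (3). ∎

## 5. Geometrical interpretation and examples.

Consider the image of $X$ under $(g,f)$, as in [6, § 4]. A multiplier determines a hyperplane supporting this image from below. The reduced cost is the height of an image point above the hyperplane, and the gap is the height of the graph of $w$ above it.

A hyperplane can pivot over $y$ at little cost in gap when $y$ is close to an edge of a nearly flat piece of the graph. Heights on the far side of that piece then change a great deal. Theorem 1 says that the points close to such edges occupy little volume, whatever the number, shapes and overlaps of the pieces.

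*Example 1 (the factor $m^2/p$).* Let $X=Z=\Omega=\{x\ge0:\sum x_i\le1\}$, with $g(x)=x$ and $f(x)=-\sum x_i$. For interior $y$ the multiplier $u=(1,\dots,1)$ is optimal, and $r_u\equiv0$. The multiplier $u'=u+(\delta/y_i)e_i$ is $\delta$-optimal, and $r_{u'}(e_i)=\delta/y_i$.

For $p\le1/4$, the set where $\min_iy_i\le4p/m^2$ has relative volume $1-(1-4p/m)^m>p$. Thus (2) fails for any $K<m^2/(4p)$, although $\lambda=1$.

With $m=1$ this example also shows the difficulty noted in [6, § 7.3]. At every multiplier other than $1$ the Lagrangian is minimized only at $x=0$ or $x=1$, whereas the optimal solution is $x=y$. Small reduced cost does not imply near-feasibility, and this is why Theorem 2 must combine several points.

*Example 2 (the factor $1/\gamma$).* Let $X=Z=\Omega=[-1,0]$, with $g(x)=x$ and $f(x)=x^2/2$. For $0\le u\le1$ we have $r_u(x)=G_u(x)=(x+u)^2/2$. For interior $y$ and small $\delta$, take
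$$u=-y,\qquad u'=u+\sqrt{2\delta},\qquad x=y+\sqrt{2\delta}/\gamma .$$
Both multipliers are $\delta$-optimal, and $r_{u'}(x)-r_u(x)-\gamma r_u(x)=(1+1/\gamma)\delta$.

## 6. Additional results: lower bounds.

Two questions remain. Could most right-hand sides be easy even without a dual solution? And could a dual solution be equally helpful for all right-hand sides? Both answers are negative.

THEOREM 3. *There is an absolute constant $c>0$ with the following property. Let $m\ge3$ and $0<\varepsilon\le p\le m^{-20}$, and put*
$$\Phi(t)=c\,\frac{m\log(1/t)}{\log(m\log(1/t))}.$$
*For every procedure, possibly randomized, there are two linear programs with $F=2$, cubes $Z$ and $\Omega$, $\lambda\le4m$, and exactly answered calls, for which the following hold. Probabilities refer to a uniform $y\in Z$ and to the random choices of the procedure.*

(a) *In the first program, with probability at least $1/2$, the procedure started from $u^0=0$ fails to deliver an $\varepsilon$-solution within $\Phi(\varepsilon)$ calls. At least $m$ calls are needed for every $y\in Z$ and every starting multiplier.*

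(b) *In the second, Slater's condition holds throughout $Z$. With probability at least $p/2$, the multiplier $u^0=0$ is exactly optimal in $(\mathrm D_y)$ and yet the procedure started from it fails to deliver an $\varepsilon$-solution within $\Phi(p)$ calls.*

Both parts use the same family. Fix integers $n,J\ge1$, and choose digits $\chi_{ik}\in\{1,2\}$ for $1\le i\le n$ and $1\le k\le J$. Put
$$a_{ik}=2-\sum_{j\le k}\chi_{ij}2^{-j}\in(0,\tfrac32],\qquad\alpha_k=1-\frac k{2J}.$$
Let $X\subseteq R^n\times R$, with coordinates $(g,f)$, be the convex hull of the origin and the points
$$P_{ik}=(-\alpha_ke_i,\ \alpha_ka_{ik}).$$
Thus $P_{ik}$ supplies $\alpha_k$ units of good $i$ at unit cost $a_{ik}$. There are $2^{nJ}$ programs in the family, and the points $P_{1J},\dots,P_{nJ}$ determine all the digits.

Let $\sigma=1/(4n)$ and $y\in[-2\sigma,-\sigma]^n$. Put weight $2|y_i|$ on each $P_{iJ}$, and the remainder on the origin. This mixture is feasible, and its cost is
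$$v_0(y)=\sum_ia_{iJ}|y_i|\le\tfrac34 .$$
If nonnegative weights on the listed points supply amounts $s_1,\dots,s_n$ and do not use $P_{jJ}$, their cost is at least
$$\sum_ia_{iJ}s_i+2^{-J}s_j. \tag{13}$$

A request to minimize $u\cdot g+u_0f$, with $(u,u_0)\ge0$, is answered with a minimizing listed point. Ties are broken by a fixed order of the indices in which the origin comes first.

LEMMA 7. *For fixed $(u,u_0)$, fewer than $7nJ^2$ different answers occur over the whole family.*

*Proof.* If $u_0=0$, the answer is the origin or some $P_{i1}$, which leaves at most $1+2n$ possibilities. Otherwise we may take $u_0=1$.

Suppose that $P_{ik}$ is returned, with $k\ge2$. Comparison with the origin gives $u_i\ge a_{ik}$. Comparison with $P_{i,k-1}$ gives
$$(\alpha_{k-1}-\alpha_k)(u_i-a_{ik})\le\alpha_{k-1}(a_{i,k-1}-a_{ik})\le2\cdot2^{-k}.$$
Hence $0\le u_i-a_{ik}\le4J\,2^{-k}$. As $a_{ik}$ is a multiple of $2^{-k}$, it has at most $4J+1$ possible values. For $k=1$ it has two. The total is at most $1+nJ(4J+1)<7nJ^2$. ∎

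*Proof of Theorem 3.* (a) Take $n=m$, $Z=[-2\sigma,-\sigma]^m$, $\Omega=[-1,0]^m$ and $J=\lfloor\log_2(1/(8m\varepsilon))\rfloor$. Then $J\ge\frac34\log_2(1/\varepsilon)$ and $2^{-J}\sigma>\varepsilon$. By (13), an $\varepsilon$-solution must use every $P_{iJ}$. This requires at least $m$ calls, and the answers to the calls then identify the program.

Fix $y$, the random choices and $u^0=0$. By Lemma 7 the procedure is a decision tree with fewer than $A=7nJ^2$ branches at each node. It can therefore succeed within $T$ calls on at most $A^T$ of the $2^{mJ}$ programs. For $T\le\Phi(\varepsilon)$ and small $c$, this is at most half of them. Averaging over $y$ and the random choices yields the required program.

(b) Take $n=m-1$ and $J=\lfloor\log_2(1/(8m^2p))\rfloor\ge\frac34\log_2(1/p)$. We turn the objective into an $m$th constraint. Each listed point $(g,f)$ receives the constraint vector $(g,\sigma f)$ and the objective value $0$. Add one more point, with constraint vector $(-1,\dots,-1,-\sigma)$ and objective value $1$, and let $X$ be the convex hull. Put
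$$Z=[-2\sigma,-\sigma]^n\times[0,\sigma],\qquad\Omega=[-1,0]^n\times[-\tfrac12,\tfrac12].$$
The new point is strictly feasible throughout $Z$. A call returns it if it is a minimizer, and is otherwise answered as before. There are at most $A=7nJ^2$ possible answers.

Call a right-hand side $(y,\sigma t)\in Z$ *critical* if $v_0(y)\le t\le v_0(y)+p$. For each program the critical set has relative volume $p$. On it the optimal value is $0$, and $u^0=0$ is optimal in the dual.

An $\varepsilon$-solution for a critical right-hand side gives weight at most $\varepsilon$ to the new point. Its other points therefore supply $s_i\ge|y_i|-\varepsilon$ for each $i$, at an original cost of at most $t+\varepsilon$. If some $P_{jJ}$ were unused, (13) would give
$$2^{-J}\sigma\le p+(2n+2)\varepsilon\le(2m+1)p .$$
This is impossible, because $2^{-J}\sigma\ge2m^2p/(m-1)>(2m+1)p$. So success on a critical right-hand side again identifies the program.

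Choose the program uniformly from the family. By the counting argument of (a), the probability that the right-hand side is critical and that the procedure succeeds from $u^0=0$ within $T$ calls is at most $A^T2^{-nJ}$. Since $n\ge2$ and $p\le m^{-20}$,
$$nJ-\log_2(2/p)\ge\tfrac15\,n\log_2(1/p).$$
That probability is therefore at most $p/2$ for $T\le\Phi(p)$ and small $c$. Subtracting it from $p$ and averaging yields the required program. ∎

On the programs of part (a), order $mL/\log(mL)$ calls are needed for half of the right-hand sides. Given any $\varepsilon$-optimal multiplier, Theorem 2 solves the same programs with $O(m\log(mL))$ calls for all but one percent of them. Part (b), with $p=\varepsilon$, shows that on a thin set even an exact multiplier leaves the problem about as hard as in part (a).

## 7. Relations to previous results.

**7.1. Uniqueness and curvature: Geoffrion [6].** Theorem 11 of [6] has two ingredients. Upper semicontinuity of the set of Lagrangian minimizers carries approximate multipliers over to exact ones, and $g$-uniqueness then supplies feasibility and optimality. For most right-hand sides, Theorem 1 replaces the first by an explicit inequality for reduced costs, and Theorem 2 dispenses with the second. Rates for recovery from a single multiplier were known under strong convexity; see Lu and Johansson [16] and Necoara, Patrascu and Nedić [19].

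Theorem 3(b) does not contradict [6, § 7.2], where recovery from an exact multiplier is entrusted to an auxiliary convex program. It measures the cost of that step when $X$ is accessible only through the Lagrangian. Megiddo [18] gave a related negative result on finding optimal bases of linear programs.

**7.2. Recovery from the history of an algorithm: Nemirovski, Onn and Rothblum [20].** Without curvature, primal solutions are usually obtained by averaging the minimizers met during a run of a particular dual algorithm. This is done in [12] for subgradient methods. The accuracy certificates of [20] do it for cutting-plane methods, and are the closest antecedent of Theorem 2. They were extended to inexact calls by Gladin, Gasnikov and Dvurechensky [8]; see also [7].

With the best cutting-plane methods, such bounds are of order $m\log(1/\varepsilon)$ for given size parameters. They rest on the diameter of an initial region, and do not improve merely because a starting multiplier has a small gap. Theorem 2 uses that gap alone and needs no history. Carmon, Jambulapati, O'Carroll and Sidford [4] obtain one side of a minimax problem from a solver for the other, but do so by solving a sequence of regularized problems.

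**7.3. Typical data: Spielman and Teng [23], Lee, Sidford and Vempala [13].** The first of these papers analyzes the termination of interior-point methods for linear programs whose data, including the matrix, are perturbed. The second shows that a Lipschitz convex function has a nearly constant gradient on a small box around a random point. That estimate refers to a fixed norm and to the Lipschitz constant. Inequality (6) is affinely invariant and contains no such constant.

**7.4. Sources of the tools.** The Poisson list of Lemma 2 is taken from [15] and [17]. The disjointness argument of Lemma 1 is akin to the use of sums of monotone maps in the Brunn–Minkowski theory [1]. Successive orthogonal directions, as in Step 1, were used for volume estimation by Betke and Henk [3]. The method of centroids is due to Levin [14] and Newman [22]. Hiding digits coordinate by coordinate, as in § 6, goes back to Nemirovski and Yudin [21].

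## 8. Theoretical applications.

**8.1. A rate for arbitrary dual sequences.** Use the levels (11) and let $p$ tend to zero. For almost every $y\in Z$ we obtain a constant $C(y)$ such that
$$r_{u^*}(x)\le2\,r_u(x)+C(y)\,\delta\log^2(4F/\delta)$$
whenever $u^*$ is optimal, $u$ is $\delta$-optimal, $0<\delta\le F$ and $x\in X$. Thus, whatever algorithm generates the multipliers, its exact Lagrangian minimizers approach optimality in the Lagrangian of $u^*$ as fast as the dual values converge, up to a squared logarithm.

**8.2. Identification of the optimal columns.** Let $X$ be finite, and let $y$ lie outside the exceptional set of Theorem 1 for $\gamma=1/2$. Let $\Gamma$ be the least positive reduced cost at an optimal multiplier $u^*$. If $\Gamma>4K\delta$, then every $\delta$-optimal $u$ satisfies
$$\{x:r_u(x)\le K\delta\}=\{x:r_{u^*}(x)=0\}.$$
Indeed, (2) gives $r_u\le K\delta$ on the second set, and $r_u\ge\Gamma/2-K\delta>K\delta$ off it.

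**8.3. Sections of an arbitrary convex function.** Let $w$ be any bounded convex function on a convex body $Z$, and take $W=\Omega=Z$. The sets $S(u,\delta)=\{z:G_u(z)\le\delta\}$ are the *sections* of $w$. In the theory of the Monge–Ampère equation, the *engulfing property* of sections is tied to a doubling condition on the Monge–Ampère measure [5], [10].

Inequality (6) gives a version of it at most points with no such condition. For each $\delta$, and all $y$ outside a set of relative volume $p$,
$$y\in S(u,\delta)\cap S(u',\delta)\quad\text{implies}\quad S(u,\delta)\subseteq S\big(u',\,(2+2^{17}m^2/p)\,\delta\big).$$
This follows from (6) with $\gamma=1$ and the identity
$$G_{u'}(z)=G_u(z)+(u'-u)\cdot(z-y)+G_{u'}(y)-G_u(y).$$

## 9. Opportunities for further research.

The bounds of Theorems 2 and 3 differ by logarithmic factors. In particular, we have not determined whether the term $m\log L$ is needed for fixed $p$. If it is not, the cost of recovery would be independent of the accuracy.

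No bound on arithmetic work has been proved here. Exact centroids are impractical, but Lemma 4 needs only that each cut remove a fixed fraction of the volume, so approximate centroids [2] are a natural substitute. It would be useful to know whether a simpler variable-metric method admits a count like (3).

Finally, $g$ has been assumed bounded and the right-hand side uniformly distributed. Removing the first assumption, and treating structured right-hand sides such as integer vectors, would widen the range of application.
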